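# A Sharp Central Limit Theorem for the Adaptive Exchange Algorithm under a Bounded-Ratio Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive exchange (AEX) algorithm of Liang, Jin, Song and Liu (2016) samples a posterior whose likelihood has an intractable normalizing constant. It replaces the perfect draws of the exchange algorithm by draws resampled from an auxiliary chain. Its authors proved ergodicity and a weak law of large numbers for bounded functions, for smooth models on compact spaces. We keep their conditions on the auxiliary chain and assume that the exchange kernel is irreducible and aperiodic. We also impose a bounded-ratio condition on the likelihood, which holds in their setting and for every positive model on a finite sample space. We prove ergodicity and a strong law for all square-integrable functions. For such a function, the error of the AEX average is $O_P(n^{-1/2})$ if and only if the exchange algorithm has finite asymptotic variance $\sigma^2$. The average is then asymptotically normal with variance $\sigma^2+2\tau^2$, where $\tau^2$ is explicit and does not depend on the gain sequence. Compactness and smoothness are not needed, nor is any drift condition or convergence rate for the target chain.

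**Keywords:** Adaptive MCMC; Exchange Algorithm; Intractable Normalizing Constant; Kipnis–Varadhan Condition; Stochastic Approximation Monte Carlo.

## 1 Introduction

Ising, autologistic and exponential random graph models have likelihoods of the form

$$f(y|\theta)=\frac{\varphi(y,\theta)}{\kappa(\theta)},\qquad y\in\mathcal X,\ \theta\in\Theta, \tag{1}$$

where $\varphi$ can be evaluated and $\kappa$ cannot. With a prior density $\pi$, the posterior is $\Pi(d\theta)\propto\pi(\theta)f(y|\theta)\,d\theta$, and its Metropolis–Hastings (MH) ratio cannot be computed. The exchange algorithm (Murray et al., 2006) cancels $\kappa$ by means of one perfect draw from the model per iteration. The AEX algorithm (Liang et al., 2016) takes this draw instead from the weighted history of a stochastic approximation Monte Carlo (SAMC) chain.

The main result of Liang et al. (2016), their Theorem 3.3, gives ergodicity and a weak law for bounded functions. It assumes that $\mathcal X$ and $\Theta$ are compact, that $\varphi$ is bounded away from zero and infinity, that the model, prior and proposal are smooth, and that the proposal is locally positive. It gives no rate of convergence.

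Related work falls into two groups. The first concerns other samplers for (1). Atchadé et al. (2013) proved a strong law for a sampler that plugs in an adaptive estimate of $\kappa$. Wang (2022) proved a central limit theorem (CLT) for the exchange algorithm with perfect draws, under geometric ergodicity. Hofstadler and Rudolf (2026) bounded the mean squared error of increasingly rarely adapted samplers under a simultaneous Wasserstein contraction.

The second group concerns general adaptive chains. When the stationary distribution changes with time, as it does in AEX, Fort et al. (2011) give a strong law and Fort et al. (2014) give a CLT. Both require geometric drift conditions. Atchadé and Fort (2012) allow polynomial drift, but their kernels share one stationary distribution.

For a single stationary, ergodic, reversible chain and a square-integrable function, the exact condition for a CLT is known. Finite asymptotic variance is sufficient (Kipnis and Varadhan, 1986). Brown et al. (2026) recently showed that it is also necessary, and that the normalized sums are otherwise not tight.

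In this paper we prove that the same condition, imposed on the exchange kernel, is necessary and sufficient for AEX. We assume the original conditions on the SAMC chain, a bounded-ratio condition on $\varphi$, and an irreducible and aperiodic exchange kernel. These hypotheses are weaker than those of the original theorem, and they admit target chains with no geometric or polynomial rate. To our knowledge, no CLT was previously available for AEX. The form $\sigma^2+2\tau^2$ of our variance is the one found for interacting tempering by Atchadé (2010) and Fort et al. (2014).

The main difficulty is to control the law of the target chain without a drift function. We first observe that each AEX kernel is reversible for an explicit distribution. The path identity of Jarzynski (1997) and Crooks (1998) then reduces the problem to bounding one series, the "work". Its terms are of order $1/t$, and we prove that it converges through cancellation. The remaining arguments adapt the resolvent method of Kipnis and Varadhan (1986) and the forward–backward martingales of Lyons and Zheng (1988).

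Section 2 recalls the algorithm, and Section 3 states the results. Section 4 treats the autologistic model, and Section 5 concludes. The proofs of the results of Section 3 are in the supplementary material that follows.

## 2 The Adaptive Exchange Algorithm

The spaces $\mathcal X$ and $\Theta$ are standard Borel, with $\sigma$-finite reference measures $\lambda$ and $d\theta$. The functions $\varphi$ and $\pi$ are measurable and positive; points of zero prior density are removed from $\Theta$. The posterior is proper and is not a point mass.

### 2.1 The Exchange Algorithm

From $\theta$, propose $\theta'$ from a density $q(\theta'|\theta)$, rejecting proposals outside $\Theta$. Draw $x\sim f(\cdot|\theta')$ and accept $\theta'$ with probability

$$\alpha(\theta,x,\theta')=\min\left\{1,\ \frac{\pi(\theta')\varphi(y,\theta')q(\theta|\theta')\varphi(x,\theta)}{\pi(\theta)\varphi(y,\theta)q(\theta'|\theta)\varphi(x,\theta')}\right\}. \tag{2}$$

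We set $\alpha=0$ where $q(\theta'|\theta)=0$. Put $A(\theta,\theta')=\int\alpha(\theta,x,\theta')f(x|\theta')\lambda(dx)$ and $K(\theta,d\theta')=A(\theta,\theta')q(\theta'|\theta)\,d\theta'$. The exchange kernel

$$P(\theta,d\theta')=K(\theta,d\theta')+\{1-K(\theta,\Theta)\}\delta_\theta(d\theta') \tag{3}$$

is reversible for $\Pi$.

### 2.2 The Adaptive Version

Fix $\theta^{(1)},\dots,\theta^{(m)}\in\Theta$ and positive frequencies $p_1,\dots,p_m$ summing to one. The auxiliary state is $\xi=(z,j)\in\mathcal X\times\{1,\dots,m\}$. For $w\in(0,\infty)^m$, define the probability measure

$$\eta_w(dz,j)\propto\varphi(z,\theta^{(j)})\lambda(dz)/w^{(j)}.$$

Let $Q_w$ be a fixed mixture of an MH update of $j$ and an MH or Gibbs update of $z$. Both updates target $\eta_w$, and their proposals do not depend on $w$. Starting from any $(\xi_0,w_0,\theta_0)$, iteration $t$ has three steps.

1. *(Auxiliary move)* Draw $\xi_t=(z_t,j_t)$ from $Q_{w_{t-1}}(\xi_{t-1},\cdot)$.
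2. *(Weight update)* Set $\log w_t^{(j)}=\log w_{t-1}^{(j)}+a_t(1\{j_t=j\}-p_j)$ for each $j$. If $w_t$ leaves the current truncation set, reset the auxiliary state and weights and enlarge the set.
3. *(Target move)* Propose $\theta'\sim q(\cdot|\theta_{t-1})$. Choose $s\le t$ with probability proportional to $w_s^{(j_s)}\varphi(z_s,\theta')/\varphi(z_s,\theta^{(j_s)})$. Set $\theta_t=\theta'$ with probability $\alpha(\theta_{t-1},z_s,\theta')$, and $\theta_t=\theta_{t-1}$ otherwise.

We use the following conditions.

**(A1)** The gains $a_t$ are positive and nonincreasing, with $\sum a_t=\infty$ and $\sum a_t^2<\infty$.

**(A2)** For each compact $\mathcal K\subset(0,\infty)^m$ there are $k\ge1$, $\delta>0$ and a probability measure $\chi$ such that $Q_w^k(\xi,\cdot)\ge\delta\chi$ for all $\xi$ and all $w\in\mathcal K$.

**(A3)** Almost surely, there are finitely many truncations and $w_t$ converges to a positive multiple of $w_*=(\kappa(\theta^{(j)})/p_j)_{j\le m}$.

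**(A4)** *(Bounded ratios)* There are $B<\infty$ and a finite partition $\mathcal X_1,\dots,\mathcal X_L$ of $\mathcal X$ into sets of positive measure such that $\varphi(x,\theta)\le B\varphi(x',\theta)$ for all $\theta$ whenever $x$ and $x'$ lie in the same set.

Conditions (A1) and (A2) follow from the gain and Doeblin conditions of Liang et al. (2016). From those conditions they obtain (A3), their equation (14), using Andrieu et al. (2005) and Liang et al. (2007). Their bounds on $\varphi$ give (A4) with $L=1$. If $\mathcal X$ is finite, the partition into points gives (A4) for every $\varphi$ and $\Theta$.

## 3 Limit Theory for the Adaptive Exchange Algorithm

Section 3.1 treats general reversible chains with changing stationary distributions. Section 3.2 studies the auxiliary samples, and Section 3.3 combines the two.

### 3.1 Reversible Adaptive Chains with Changing Stationary Distributions

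In this subsection, $P$ is any irreducible, aperiodic, $\Pi$-reversible kernel of the form (3) with $K(\theta,\cdot)\ll\Pi$ for all $\theta$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Pi)$. For $g\in L^2(\Pi)$, let $\bar g=g-\Pi(g)$, and let $\omega_g$ be the spectral measure of $\bar g$ under $P$. The asymptotic variance of $g$ for the stationary $P$-chain is

$$\sigma^2(g)=\int\frac{1+x}{1-x}\,\omega_g(dx)\in[0,\infty].$$

Let $\mathcal A$ be the $\sigma$-field of an external process. Given $\mathcal A$, let $(\theta_t)$ be a Markov chain with fixed $\theta_0$ and $\theta_t\sim P_t(\theta_{t-1},\cdot)$. We assume that:

- $P_t$ is obtained from (3) by replacing $K(\theta,d\theta')$ with $r_t(\theta,\theta')K(\theta,d\theta')$;
- $P_t$ is reversible for the measure $\Pi(d\theta)/\rho_t(\theta)$.

Here $r_t$ and $\rho_t$ are positive, jointly measurable random functions determined by $\mathcal A$, and each $\rho_t$ is bounded in $\theta$.

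**(B)** For every $\epsilon>0$ there are $\Omega_*\in\mathcal A$ with $\mathbb P(\Omega_*)>1-\epsilon$ and constants $N,C$ such that the following hold for all $t\ge N$ and all $\theta,\theta'$.

(a) *(Comparability)* On $\Omega_*$, both $\rho_t$ and $r_t$ take values in $[1/C,C]$.

(b) *(Accuracy)* $\mathbb E\big[1_{\Omega_*}\{(\rho_t(\theta)-1)^4+(r_t(\theta,\theta')-1)^4\}\big]\le C/t^2$.

(c) *(Diminishing adaptation)* On $\Omega_*$, $\|P_{t+1}(\theta,\cdot)-P_t(\theta,\cdot)\|_{TV}\le C/t$.

(d) *(Bounded work)* Almost surely on $\Omega_*$, $\sup_nW_n<\infty$, where

$$W_n=\sum_{t=N+1}^n\log\frac{\rho_t(\theta_{t-1})}{\rho_{t-1}(\theta_{t-1})}.$$

Write $\hat g_n=n^{-1}\sum_{t=1}^ng(\theta_t)$.

**Theorem 3.1** *(Ergodicity and Laws of Large Numbers) Under (B), $\|\mathbb P(\theta_t\in\cdot\,|\mathcal A)-\Pi\|_{TV}\to0$ almost surely. Moreover, $\hat g_n\to\Pi(g)$ almost surely for $g\in L^2(\Pi)$, and in probability for $g\in L^1(\Pi)$.*

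**Theorem 3.2** *(CLT and Its Converse) Assume (B), and let $g\in L^2(\Pi)$.*

*(i) If $\sigma^2(g)<\infty$, then $U_n(g)=n^{-1/2}\sum_{t=1}^n\{\bar g(\theta_t)+\Pi(\bar g\rho_t)\}$ satisfies, for every real $s$,*

$$\mathbb E\big[e^{\mathrm isU_n(g)}\,\big|\,\mathcal A\big]\to e^{-s^2\sigma^2(g)/2}\quad\text{in probability}.$$

*(ii) If $\sigma^2(g)=\infty$, then $\sqrt n\{\hat g_n-\Pi(g)\}$ is not bounded in probability.*

### 3.2 Fluctuations of the Auxiliary SAMC Samples

Put $c(w)=m/\sum_j\{\kappa(\theta^{(j)})/w^{(j)}\}$ and $D_t=\sum_{s\le t}c(w_s)$. The weighted history

$$\mu_t=\frac1{D_t}\sum_{s=1}^t\frac{w_s^{(j_s)}}{\varphi(z_s,\theta^{(j_s)})}\,\delta_{z_s}$$

estimates $\lambda$. The normalizer $D_t$ is used only in the analysis.

For bounded $h$ with $\lambda(h)=0$, define

$$H(z,j)=\frac{h(z)}{mp_jf(z|\theta^{(j)})},\qquad \tau_h^2=\operatorname{Var}H(\xi_0^*)+2\sum_{k\ge1}\operatorname{Cov}\{H(\xi^*_0),H(\xi^*_k)\}, \tag{4}$$

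where $(\xi_k^*)$ is the stationary chain with kernel $Q_{w_*}$. By (A2) and (A4), $\tau_h^2$ is finite.

**Lemma 3.1** *Under (A1)–(A4), $n^{-1/2}\sum_{t=1}^n\mu_t(h)\Rightarrow N(0,2\tau_h^2)$ for every bounded $h$ with $\lambda(h)=0$.*

### 3.3 Limit Theorems for AEX

Let $\mathcal A$ be generated by all the randomness in Steps 1 and 2, and let $P_t$ be the kernel of Step 3 given $\mathcal A$. Define the probability density

$$h_{\theta,\theta'}(x)=\alpha(\theta,x,\theta')f(x|\theta')/A(\theta,\theta'),$$

with $h_{\theta,\theta'}=f(\cdot|\theta')$ when $A(\theta,\theta')=0$. The next lemma reflects the fact that Step 3 is an exact exchange step for the model with $\mu_t$ in place of $\lambda$.

**Lemma 3.2** *Under (A4), the kernels $P_t$ have the form and the reversibility required in Section 3.1, with*

$$\rho_t(\theta)=\mu_t(f(\cdot|\theta)),\qquad r_t(\theta,\theta')=\mu_t(h_{\theta,\theta'})/\rho_t(\theta').$$

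**Lemma 3.3** *If (A1)–(A4) hold and $P$ is irreducible and aperiodic, then AEX satisfies (B).*

For $g\in L^2(\Pi)$, let $\tau^2(g)$ be the variance (4) for the function

$$h_g(z)=\int\bar g(\theta)f(z|\theta)\,\Pi(d\theta).$$

This is the posterior covariance of $g(\theta)$ and $f(z|\theta)$. It is bounded under (A4), and $\lambda(h_g)=0$.

**Theorem 3.3** *(Ergodicity, Strong Law and Sharp CLT) Assume (A1)–(A4), and that the exchange kernel $P$ is irreducible and aperiodic. From every starting value $\theta_0$, AEX has the following properties.*

*(i) The law of $\theta_t$ converges to $\Pi$ in total variation. Almost surely, so does its conditional law given the auxiliary chain.*

*(ii) $\hat g_n\to\Pi(g)$ almost surely for $g\in L^2(\Pi)$, and in probability for $g\in L^1(\Pi)$.*

*(iii) For $g\in L^2(\Pi)$, the sequence $\sqrt n\{\hat g_n-\Pi(g)\}$ is bounded in probability if and only if $\sigma^2(g)<\infty$. In that case,*

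$$\sqrt n\{\hat g_n-\Pi(g)\}\Rightarrow N\big(0,\ \sigma^2(g)+2\tau^2(g)\big).$$

Under these conditions, giving up perfect sampling adds exactly $2\tau^2(g)$ to the variance, for every gain sequence in (A1). By Theorem 3.2(i), the spread among target chains that share one auxiliary chain reflects only $\sigma^2(g)$. Replicates used for standard errors should therefore rerun the auxiliary chain.

## 4 Spatial Autologistic Model

For spins $y_i=\pm1$ on a finite graph, the autologistic model has

$$\varphi(y,\theta)=\exp\Big\{\theta^\top\Big(\sum_iy_i,\ \sum_{i\sim j}y_iy_j\Big)\Big\}.$$

The sample space is finite, so (A4) holds even for $\Theta=\mathbb R^2$. Gibbs updates of $z$, together with an irreducible symmetric proposal for $j$, give (A2).

Liang et al. (2016) use a uniform prior on a rectangle and a Gaussian random walk proposal. Then $P(\theta,\cdot)\ge\delta\Pi$ for some $\delta>0$, so $\sigma^2(g)<\infty$ for every $g\in L^2(\Pi)$. On an unbounded parameter space, both cases of Theorem 3.3(iii) occur.

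**Proposition 4.1** *Take $\varphi(y,\theta)=\exp(\theta\sum_{i\sim j}y_iy_j)$ on $\Theta=[0,\infty)$, with $\pi(\theta)\propto(1+\theta)^{-\nu-1}$ and $\nu>0$. Let all observed spins be equal, let $q(\cdot|\theta)$ be uniform on $[\theta-2,\theta+2]$, and let $g=1_{[0,1)}$. Then $P$ has no spectral gap, and $\sigma^2(g)<\infty$ if and only if $\nu>2$.*

*Proof.* Since $1/|\mathcal X|\le f(y|\theta)\le1$, the posterior density is comparable to the prior. Also, $A(\theta,\theta')$ is bounded below on $|\theta-\theta'|\le2$, so $P$ is irreducible and aperiodic.

Let $\mathcal E(u)=\langle u,(I-P)u\rangle$, and let $u_k$ be the $\Pi$-average of a bounded function $u$ over $[k,k+1)$. Jensen's inequality gives

$$\mathcal E(u)\ge C^{-1}\sum_{k\ge1}k^{-\nu-1}(u_k-u_{k-1})^2.$$

The reverse inequality holds, with another constant, when $u$ is constant on each of these intervals. Summation by parts gives

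$$\langle\bar g,u\rangle=-\Pi([0,1))\sum_{k\ge1}\Pi([k,\infty))(u_k-u_{k-1}),\qquad \Pi([k,\infty))\asymp k^{-\nu}.$$

Hence

$$\int\frac{\omega_g(dx)}{1-x}=\sup_u\frac{\langle\bar g,u\rangle^2}{\mathcal E(u)}\asymp\sum_{k\ge1}k^{1-\nu},$$

which is finite exactly when $\nu>2$. Finally, $u=1_{[k,\infty)}$ has $\mathcal E(u)/\operatorname{Var}_\Pi(u)=O(1/k)$. ∎

In this example $P$ is never geometrically ergodic (Roberts and Rosenthal, 1997). Under (A1)–(A3), the AEX estimate of $\Pi([0,1))$ is nevertheless strongly consistent for all $\nu>0$, and it obeys a $\sqrt n$-CLT exactly when $\nu>2$.

## 5 Conclusion

Under (A1)–(A4), with an irreducible and aperiodic exchange kernel, AEX attains the $\sqrt n$ rate for the same square-integrable functions as the exchange algorithm with perfect sampling. Two restrictions of the original theorem remain. The auxiliary kernels must satisfy a Doeblin condition. Also, (A4) excludes Gaussian models on unbounded sample spaces, such as the autonormal model.

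## Supplementary Material: Proofs

Constants $C$ may change from line to line and do not depend on $t$ or $n$. We use three standard facts.

**(F1)** If $P$ is irreducible and aperiodic with invariant law $\Pi$, then $\beta_k=\int\Pi(d\theta)\|P^k(\theta,\cdot)-\Pi\|_{TV}\to0$ (Roberts and Rosenthal, 2004, Theorem 4).

**(F2)** For such $P$ and $g\in L^1(\Pi)$, the Cesàro means of $P^kg$, and hence its Abel means, converge $\Pi$-almost everywhere to $\Pi(g)$. This is Hopf's ergodic theorem (Krengel, 1985).

**(F3)** Let $\Delta_s$ be uniformly bounded martingale differences, and let $b_{ns}$ be constants with $\max_{s\le n}|b_{ns}|=o(\sqrt n)$. Suppose that $n^{-1}\sum_{s\le n}b_{ns}^2\mathbb E[\Delta_s^2|\text{past}]$ converges in probability to a possibly random $v$. Then $n^{-1/2}\sum_{s\le n}b_{ns}\Delta_s$ converges stably to $\sqrt v\,Z$, where $Z$ is an independent standard normal variable (Hall and Heyde, 1980, Corollary 3.1).

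In S.1–S.3, forward martingales refer to the filtration $\sigma(\mathcal A,\theta_0,\dots,\theta_t)$.

### S.1 Domination and a Variance Bound

Let

$$\mathbb Q_n=\Pi(d\theta_n)\prod_{t=N+1}^nP_t(\theta_t,d\theta_{t-1})$$

be the law of the chain run backward from $\Pi$ at time $n$.

**Lemma S.1** *Assume part (a) of (B), and let $\epsilon>0$. After increasing $N$, there is an event $G_N\subset\Omega_*$, determined by $\mathcal A$ and $\theta_N$, such that $\mathbb P(\Omega_*\setminus G_N)<\epsilon$ and*

$$\mathbb E\big[1_{G_N}e^{-W_n}F(\theta_N,\dots,\theta_n)\,\big|\,\mathcal A\big]\le C1_{\Omega_*}\mathbb Q_n(F) \tag{S1}$$

*for all $n\ge N$ and all $F\ge0$, where $F$ may depend on $\mathcal A$.*

*Proof.* Since $K(\theta,\cdot)\ll\Pi$, the conditional law of $\theta_t$ is $b_t\delta_{\theta_0}+\phi_t\Pi$, where $b_t$ is the probability that no move has been accepted. Irreducibility gives $K(\theta_0,\Theta)>0$, so (a) implies $b_t\to0$ on $\Omega_*$. Take $N$ and then $M$ large, and put

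$$G_N=\Omega_*\cap\{\theta_N\ne\theta_0,\ \phi_N(\theta_N)\le M\}.$$

If $\Pi(\{\theta_0\})>0$, absorb the atom into $\phi_N$ and omit the requirement $\theta_N\ne\theta_0$. With $\Pi_t=\Pi/\rho_t$, we obtain $\mathbb P(G_N,\theta_N\in\cdot\,|\mathcal A)\le C1_{\Omega_*}\Pi_N$.

Reversibility gives

$$\Pi_{t-1}(d\theta)\frac{\rho_{t-1}(\theta)}{\rho_t(\theta)}P_t(\theta,d\theta')=\Pi_t(d\theta')P_t(\theta',d\theta).$$

Iterating yields the Jarzynski–Crooks identity

$$e^{-W_n}\Pi_N(d\theta_N)\prod_{t=N+1}^nP_t(\theta_{t-1},d\theta_t)=\Pi_n(d\theta_n)\prod_{t=N+1}^nP_t(\theta_t,d\theta_{t-1}).$$

Since $\Pi_n\le C\Pi$ on $\Omega_*$, (S1) follows. ∎

Now assume all of (B). Put $G_n=G_N\cap\{W_t\le M'\text{ for }N<t\le n\}$ and $G=\bigcap_nG_n$. Then (S1) gives

$$\mathbb E[1_{G_n}F\,|\,\mathcal A]\le C1_{\Omega_*}\mathbb Q_n(F),\qquad \mathbb P(G_n,\theta_n\in\cdot\,|\mathcal A)\le C1_{\Omega_*}\Pi. \tag{S2}$$

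By (d), we can make $\mathbb P(G)$ arbitrarily close to one. It therefore suffices to prove almost sure convergence, or convergence in probability, on $G$. On this event the states $\theta_t$, $t\ge N$, almost surely avoid any given $\Pi$-null set.

Write

$$\|Y\|_G=(\mathbb E[1_G|Y|^2])^{1/2},\qquad S_n(g)=\sum_{t=N}^{n-1}g(\theta_t),$$

$$\Gamma u(\theta)=\int\{u(\theta')-u(\theta)\}^2K(\theta,d\theta'),\qquad d_t(\theta)^2=\int\{r_t(\theta,\theta')-1\}^2K(\theta,d\theta').$$

The Dirichlet form satisfies $\mathcal E(u)=\langle u,(I-P)u\rangle=\Pi(\Gamma u)/2\le2\|u\|^2$. By the Cauchy–Schwarz inequality and (b),

$$|(P_t-P)u|\le d_t\sqrt{\Gamma u},\qquad \|P_t(\theta,\cdot)-P(\theta,\cdot)\|_{TV}\le d_t(\theta),\qquad \mathbb E[1_{\Omega_*}d_t(\theta)^4]\le C/t^2. \tag{S3}$$

For centered $g$, let $\|g\|_{-1}^2=\int(1-x)^{-1}\omega_g(dx)$. Then

$$\sigma^2(g)=2\|g\|_{-1}^2-\|g\|^2,\qquad \|g\|^2\le2\|g\|_{-1}^2,\qquad \|(I-P)u\|_{-1}^2=\mathcal E(u).$$

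**Lemma S.2** *Under (B), for all $u\in L^2(\Pi)$, all centered $g\in L^2(\Pi)$ and all $n\ge N$,*

$$\|u(\theta_n)-u(\theta_N)+S_n((I-P)u)\|_G\le C\sqrt{n\mathcal E(u)}, \tag{S4}$$

$$\|S_n(g)\|_G\le C\sqrt n\,\|g\|_{-1}, \tag{S5}$$

*where $C$ does not depend on $u$ or $g$.*

*Proof.* The variable in (S4) equals

$$\sum_{t=N}^{n-1}\{u(\theta_{t+1})-P_{t+1}u(\theta_t)\}+\sum_{t=N}^{n-1}(P_{t+1}-P)u(\theta_t). \tag{S6}$$

On $G$ we may multiply the $t$th terms by $1_{G_t}$. The first sum is then a martingale. By (a) and (S2), each increment has second moment at most $C\mathbb E[1_{G_t}\Gamma u(\theta_t)]\le C\mathcal E(u)$. By (S2) and (S3), the $t$th term of the second sum has second moment at most $C\mathcal E(u)/t$. Minkowski's inequality gives (S4).

For (S5), take $u=(n^{-1}+I-P)^{-1}g$, so that $g=u/n+(I-P)u$. By (S2) and (S4),

$$\|S_n(g)\|_G\le C\{\|u\|+\sqrt{n\mathcal E(u)}\}.$$

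Finally, $\|u\|^2/n+\mathcal E(u)=\langle g,u\rangle\le\|g\|_{-1}^2$. ∎

### S.2 Proof of Theorem 3.1

*Ergodicity.* By (S2) and (S3), $\sum_t\mathbb E[1_Gd_{t+1}(\theta_t)^4]<\infty$. Hence

$$d_{t+1}(\theta_t)\to0\quad\text{almost surely}. \tag{S7}$$

Fix $k$. Given $\mathcal A$, compare the law of $(\theta_t,\dots,\theta_{t+k})$ with that of a $P$-chain having the same initial law. Replacing the kernels one at a time bounds their total variation distance by

$$\sum_{l<k}\mathbb E[1\wedge d_{t+l+1}(\theta_{t+l})\,|\,\mathcal A],$$

which tends to zero almost surely. Splitting the law of $\theta_t$ according to $G$, and using (S2), gives

$$\limsup_t\|\mathbb P(\theta_{t+k}\in\cdot\,|\mathcal A)-\Pi\|_{TV}\le C\beta_k+\mathbb P(G^c|\mathcal A).$$

Let $k\to\infty$ and then $\mathbb P(G)\to1$. This proves ergodicity. It also shows that, for fixed $k$,

$$\text{the law of }(\theta_t,\dots,\theta_{t+k})\text{ tends in total variation to that of the stationary }P\text{-chain}. \tag{S8}$$

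*Laws of large numbers.* We use the classical device of a spectral estimate along geometric subsequences. Let $0\le g\in L^2(\Pi)$ and $g_n=\{I+n(I-P)\}^{-1}g$. This is an Abel mean, so (F2) gives $g_n(\theta_N)\to\Pi(g)$ almost surely on $G$.

For $N\le t\le n$, (S5) bounds $\|S_t((I-P)g_n)\|_G$ by $C\sqrt{n\mathcal E(g_n)}$. Then (S4) gives the same bound for $\|g_n(\theta_t)-g_n(\theta_N)\|_G$. Since $S_n(g)/n=S_n(g_n)/n+S_n((I-P)g_n)$,

$$\Big\|\frac{S_n(g)}n-\frac{n-N}ng_n(\theta_N)\Big\|_G^2\le Cn\mathcal E(g_n)=C\int\frac{n(1-x)}{\{1+n(1-x)\}^2}\,\omega_g(dx).$$

For any $b>1$, the sum of the integrand over $n=\lfloor b^k\rfloor$ is bounded uniformly in $x$. Thus $S_n(g)/n\to\Pi(g)$ almost surely on $G$ along this subsequence. Since $S_n(g)$ is nondecreasing, letting $b\downarrow1$ gives convergence of the full sequence. Taking positive and negative parts covers all of $L^2(\Pi)$.

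For $g\in L^1(\Pi)$, truncate at level $b$. By (S2), the discarded part of $S_n(g)/n$ has mean absolute value on $G$ at most $C\Pi(|g|1_{\{|g|>b\}})$, which tends to zero as $b\to\infty$. ∎

### S.3 Proof of Theorem 3.2

Assume $\Pi(g)=0$. Finitely many initial terms do not affect the statements, so sums may start at $N$.

For bounded $u$, put $\varsigma^2(u)=\langle u,(I-P^2)u\rangle$. Theorem 3.1 applied to $Pu^2-(Pu)^2$, together with (S3) and (S7), gives

$$\frac1n\sum_{t=N}^{n-1}\{P_{t+1}u^2-(P_{t+1}u)^2\}(\theta_t)\to\varsigma^2(u)\quad\text{almost surely}. \tag{S9}$$

**Part (i).** First let $g=(I-P)u$ with $u$ bounded, so that $\sigma^2(g)=\varsigma^2(u)$. Put $F_t=(P_t-P)u$. By (S6),

$$S_n(g)=M_n+\sum_{t=N}^{n-1}F_{t+1}(\theta_t)+O(1),$$

where $M_n$ is the first sum in (S6). By (S9) and (F3), almost surely the conditional law of $M_n/\sqrt n$ given $\mathcal A$ tends to $N(0,\sigma^2(g))$.

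*Step 1: replacing $F_{t+1}(\theta_t)$ by $\Pi(F_{t+1})$.* By (S3), $\sup_\theta\mathbb E[1_{\Omega_*}F_t(\theta)^2]\le C/t$. By (c), $\|F_{t+1}-F_t\|_\infty\le C/t$ on $\Omega_*$. For fixed $k$, the uniformly bounded functions $v_t=\sum_{l<k}P^lF_t$ satisfy the same bounds with constants $C_k$, and

$$F_t-\Pi(F_t)=(I-P)v_t+\{P^kF_t-\Pi(F_t)\}.$$

Write

$$\begin{aligned}(I-P)v_{t+1}(\theta_t)={}&\{v_{t+1}(\theta_t)-v_{t+1}(\theta_{t+1})\}\\&+\{v_{t+1}(\theta_{t+1})-P_{t+1}v_{t+1}(\theta_t)\}+(P_{t+1}-P)v_{t+1}(\theta_t).\end{aligned}$$

On $\Omega_*$ the first terms sum to $O(\log n)$, by summation by parts. After multiplication by $1_{G_t}$, the second terms are martingale differences with second moments at most $C\mathbb E[1_{\Omega_*}\|v_{t+1}\|^2]\le C_k/t$. The third terms have mean absolute value on $G$ at most $C\mathbb E[1_{\Omega_*}\|d_{t+1}\|\|v_{t+1}\|]\le C_k/t$.

For the remainder, (S2) and Fubini's theorem give

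$$\begin{aligned}\mathbb E\big[1_G|P^kF_{t+1}(\theta_t)-\Pi(F_{t+1})|\big]&\le C\iint\Pi(d\theta)\,|P^k(\theta,\cdot)-\Pi|(d\theta')\,\mathbb E[1_{\Omega_*}|F_{t+1}(\theta')|]\\&\le C\beta_k/\sqrt t,\end{aligned}$$

with $C$ independent of $k$. Letting $n\to\infty$ and then $k\to\infty$, we obtain

$$\sum_{t=N}^{n-1}\{F_{t+1}(\theta_t)-\Pi(F_{t+1})\}=o_P(\sqrt n).$$

*Step 2: computing $\Pi(F_t)$.* We have $F_t=(P_t-I)u+g$, and $\Pi/\rho_t$ is invariant for $P_t$. Hence $\Pi(F_t/\rho_t)=\Pi(g/\rho_t)$ on $\Omega_*$. Using $1/\rho=2-\rho+(\rho-1)^2/\rho$ and $\Pi(g)=0$, we find

$$\Pi(F_t)=-\Pi(g\rho_t)+\Pi\left(\frac{F_t(\rho_t-1)+g(\rho_t-1)^2}{\rho_t}\right).$$

By (a) and (b), the last term has mean absolute value $O(1/t)$ on $\Omega_*$. Therefore $U_n(g)=M_n/\sqrt n+o_P(1)$, which proves (i) for this $g$.

*Step 3: approximation.* Let $\|g\|_{-1}<\infty$ and $u_\delta=(\delta+I-P)^{-1}g$. By dominated convergence, $\|g-(I-P)u_\delta\|_{-1}\to0$ as $\delta\downarrow0$. Truncating $u_\delta$ gives functions $g'=(I-P)u$, with $u$ bounded, that tend to $g$ in $\|\cdot\|_{-1}$. In particular, $\sigma^2(g')\to\sigma^2(g)$.

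By (S5) and (b), with sums starting at $N$, we have $\|U_n(g-g')\|_G\le C\|g-g'\|_{-1}$. The conditional characteristic functions of $U_n(g)$ and $U_n(g')$ thus differ in $L^1$ by at most

$$2\mathbb P(G^c)+C|s|\,\|g-g'\|_{-1}.$$

Let $n\to\infty$, then $g'\to g$, and then $\mathbb P(G)\to1$.

**Part (ii).** Fix $s\ne0$ and a bounded real function $u$. Put

$$\Sigma_t=\sum_{l=1}^tg(\theta_l),\qquad e_t=\exp(\mathrm is\Sigma_t/\sqrt n),\qquad \bar e_n=\frac1n\sum_{t=1}^ne_t.$$

We will show that $\bar e_n\to0$ in probability. Define

$$X^+=\sum_{t=N+1}^{n-1}e_t\{u(\theta_{t+1})-P_{t+1}u(\theta_t)\},\qquad X^-=\sum_{t=N+1}^{n-1}e_t\{u(\theta_{t-1})-P_tu(\theta_t)\}.$$

*Step 1: the size of $X^\pm$.* The sum $X^+$ is a martingale, and $\mathbb E|X^+|^2/n\to\varsigma^2(u)$ by (S9).

The ratio $e_t/e_n$ depends only on $\theta_{t+1},\dots,\theta_n$. Under $\mathbb Q_n$, the sum $X^-/e_n$ is therefore a martingale in reversed time, with total conditional variance

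$$\Lambda_n=\sum_{t=N+1}^{n-1}\{P_tu^2-(P_tu)^2\}(\theta_t).$$

Stopping it before the accumulated variance exceeds $bn$ gives

$$\mathbb Q_n(|X^-|>x\sqrt n,\ \Lambda_n\le bn)\le b/x^2.$$

Under $\mathbb P$, (S9) and (c) give $\Lambda_n/n\to\varsigma^2(u)$ almost surely. Apply (S2) and let $b\downarrow\varsigma^2(u)$ to obtain

$$\limsup_n\mathbb P(G,\ |X^+-X^-|>2x\sqrt n)\le C\varsigma^2(u)/x^2, \tag{S10}$$

where $C$ does not depend on $u$ or $x$.

*Step 2: the difference $X^+-X^-$.* By (c) and summation by parts, on $G$,

$$X^+-X^-=\sum_{t=N+1}^{n-1}u(\theta_t)(e_{t-1}-e_{t+1})+O(\log n).$$

Put $Y_t=u(\theta_t)\{g(\theta_t)+g(\theta_{t+1})\}$. Expand $e_{t\pm1}$ about $e_t$. The quadratic errors sum to $O_P(1)$ by (S2), so

$$\frac{X^+-X^-}{\sqrt n}=-\frac{\mathrm is}n\sum_te_tY_t+o_P(1).$$

The stationary mean of $Y_t$ is $\gamma(u)=\langle u,(I+P)g\rangle$. To replace $Y_t$ by $\gamma(u)$, split $n^{-1}\sum_te_t\{Y_t-\gamma(u)\}$ into blocks of fixed length $k$. By (S2), $\|Y_t\|_G\le C$ and $\|e_{t+l}-e_t\|_G\le Cl/\sqrt n$. Replacing $e_t$ by its value at the start of its block thus changes the average by $O(k/\sqrt n)$ in mean on $G$. By (S8), the bound on $\|Y_t\|_G$, and the ergodic theorem for the stationary chain,

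$$\lim_{k\to\infty}\limsup_{t\to\infty}\mathbb E\Big[1_G\Big|\frac1k\sum_{l<k}Y_{t+l}-\gamma(u)\Big|\Big]=0.$$

It follows that $(X^+-X^-)/\sqrt n=-\mathrm is\gamma(u)\bar e_n+o_P(1)$. If $\gamma(u)\ne0$, then (S10) gives, for every $\epsilon>0$,

$$\limsup_n\mathbb P(G,\ |\bar e_n|>\epsilon)\le\frac{C\varsigma^2(u)}{s^2\epsilon^2\gamma(u)^2}, \tag{S11}$$

again with $C$ independent of $u$.

*Step 3: the choice of $u$.* For $u_\delta=(\delta+I-P)^{-1}g$,

$$\varsigma^2(u_\delta)=\int\frac{(1-x^2)\,\omega_g(dx)}{(\delta+1-x)^2}\le\int\frac{(1+x)\,\omega_g(dx)}{\delta+1-x}=\gamma(u_\delta).$$

As $\delta\downarrow0$, the right side increases to $\sigma^2(g)=\infty$. Hence $\varsigma^2(u_\delta)/\gamma(u_\delta)^2\to0$. Both functionals are continuous on $L^2(\Pi)$, so truncation makes the ratio in (S11) arbitrarily small among bounded $u$. Thus $\bar e_n\to0$ in probability for every $s\ne0$.

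If $(\Sigma_t/\sqrt t)$ were bounded in probability, then for some small $s>0$ we would have $\mathbb E\cos(s\Sigma_t/\sqrt n)\ge1/2$ for all $t\le n$ and all $n$. This contradicts $\mathbb E\bar e_n\to0$. ∎

### S.4 Proof of Lemma 3.1

*Localization.* Fix $N_0$ with $w_0\in\mathcal K=[1/N_0,N_0]^m$. Let $T$ be the first iteration at which Step 2 produces weights outside $\mathcal K$, or performs a truncation later than $N_0$. The *frozen algorithm* omits Step 2 from iteration $T$ onward. It agrees with AEX on $\{T=\infty\}\in\mathcal A$, and (A3) gives $\mathbb P(T=\infty)\to1$ as $N_0\to\infty$.

We work with the frozen algorithm. Its weights stay in $\mathcal K$ and converge to some $w_\infty$. For $t>N_0$, the state $\xi_t$ is drawn from $Q_{w_{t-1}}(\xi_{t-1},\cdot)$, and $\|\log w_t-\log w_{t-1}\|_\infty\le a_t$. Also $t/C\le D_t\le Ct$. From (A1),

$$a_t\le Ct^{-1/2},\qquad \sum_{s\le t}a_s=o(\sqrt t).$$

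*Martingale approximation.* We use the Poisson equation, as in Andrieu and Moulines (2006). Both $Q_w(\xi,\cdot)$ and $\eta_w$ are Lipschitz in $\log w$ in total variation, uniformly in $\xi$. For $Q_w$, this holds because $x\mapsto\min(1,be^x)$ is 1-Lipschitz for every $b\ge0$.

Let $\Psi_w(\xi)$ be bounded and Lipschitz in $\log w$ on $\mathcal K$, uniformly in $\xi$, with $\eta_w(\Psi_w)=0$. By (A2), $\hat\Psi_w=\sum_{k\ge0}Q_w^k\Psi_w$ is bounded. It is also Lipschitz. Indeed, $v=\hat\Psi_w-\hat\Psi_{w'}$ satisfies

$$(I-Q_w)v=\Psi_w-\Psi_{w'}+(Q_w-Q_{w'})\hat\Psi_{w'},\qquad \eta_w(v)=(\eta_{w'}-\eta_w)(\hat\Psi_{w'}),$$

and (A2) gives $\|v-\eta_w(v)\|_\infty\le C\|(I-Q_w)v\|_\infty$. Substituting $\Psi_w=(I-Q_w)\hat\Psi_w$ and telescoping yields

$$\sum_{s\le t}\Psi_{w_s}(\xi_s)=M_t+O\Big(1+\sum_{s\le t}a_s\Big), \tag{S12}$$

where

$$M_t=\sum_{s=N_0+1}^t\{\hat\Psi_{w_{s-1}}(\xi_s)-Q_{w_{s-1}}\hat\Psi_{w_{s-1}}(\xi_{s-1})\}$$

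is a martingale with bounded increments.

By (A4), $\lambda$ is finite and each $\varphi(\cdot,\theta^{(j)})$ is bounded away from zero. For bounded $h$, we may therefore take

$$\Psi^h_w(z,j)=\frac{w^{(j)}h(z)}{\varphi(z,\theta^{(j)})}-c(w)\lambda(h),$$

which has mean zero under $\eta_w$ for every $w$. Since $\mu_t(h)-\lambda(h)=D_t^{-1}\sum_{s\le t}\Psi^h_{w_s}(\xi_s)$, (S12) and Azuma's inequality give

$$\mathbb P(|\mu_t(h)-\lambda(h)|>x)\le Ce^{-tx^2/C}\qquad(x>0,\ \|h\|_\infty\le1). \tag{S13}$$

*The limit.* Let $\lambda(h)=0$ and take $\Psi=\Psi^h$. Let $v_w(\xi)$ be the variance of $\hat\Psi_w$ under $Q_w(\xi,\cdot)$. Applying (S12) to $v_w-\eta_w(v_w)$ shows that the conditional variances of the increments of $M_t$ have the almost sure Cesàro limit $v_\infty=\eta_{w_\infty}(v_{w_\infty})$. This is the asymptotic variance of $\Psi^h_{w_\infty}$ under $Q_{w_\infty}$.

Since $D_t/t\to c(w_\infty)$, with $t/D_t$ bounded, and $\mathbb EM_t^2\le Ct$,

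$$\frac1{\sqrt n}\sum_{t\le n}\mu_t(h)=\frac1{c(w_\infty)\sqrt n}\sum_{s\le n}b_{ns}(M_s-M_{s-1})+o_P(1),\qquad b_{ns}=\sum_{t=s}^n\frac1t.$$

The weights $b_{ns}$ decrease in $s$, are $O(\log n)$, and satisfy $n^{-1}\sum_sb_{ns}^2\to\int_0^1(\log x)^2dx=2$. By summation by parts, the weighted conditional variances in (F3) tend to $2v_\infty$. The displayed quantity thus converges stably to $\sqrt{2v_\infty}\,Z/c(w_\infty)$.

On $\{T=\infty\}$, (A3) gives $\Psi^h_{w_\infty}/c(w_\infty)=H$, so $v_\infty/c(w_\infty)^2=\tau_h^2$. Letting $N_0\to\infty$ proves the lemma for AEX. ∎

### S.5 Proof of Lemma 3.2

Step 3 draws the auxiliary variable from $f(x|\theta')\mu_t(dx)/\rho_t(\theta')$. Its mean acceptance probability is therefore $A(\theta,\theta')r_t(\theta,\theta')$.

Write $\psi(\theta,\theta')=\pi(\theta)\varphi(y,\theta)q(\theta'|\theta)$. By (2), the density of $\rho_t(\theta)^{-1}\Pi(d\theta)\,r_t(\theta,\theta')K(\theta,d\theta')$ is proportional to

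$$\frac{\int\min\{\psi(\theta,\theta')\varphi(x,\theta'),\ \psi(\theta',\theta)\varphi(x,\theta)\}\,\mu_t(dx)}{\mu_t(\varphi(\cdot,\theta))\,\mu_t(\varphi(\cdot,\theta'))}.$$

This is symmetric in $\theta$ and $\theta'$, which proves reversibility. Finally, (A4) gives $f\le B/\min_l\lambda(\mathcal X_l)$, so $\rho_t$ is bounded. ∎

### S.6 Proof of Lemma 3.3

It suffices to treat the frozen algorithm, and then to intersect $\Omega_*$ with $\{T=\infty\}$.

*Conditions (a)–(c).* Let $\mathcal H$ be the set of probability densities $h$ with $h(x)\le Bh(x')$ on each $\mathcal X_l$. These densities are uniformly bounded. The ratio bound is preserved by minima, so $\mathcal H$ contains every $f(\cdot|\theta)$ and every $h_{\theta,\theta'}$.

Put

$$\Omega_t=\{\mu_t(\mathcal X_l)\ge\lambda(\mathcal X_l)/2\text{ for all }l\},\qquad \Omega_*=\bigcap_{t\ge N}\Omega_t.$$

By (S13), $\mathbb P(\Omega_t^c)\le Ce^{-t/C}$, so $\mathbb P(\Omega_*)\to1$ as $N\to\infty$. Uniformly over $h\in\mathcal H$,

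$$\mu_t(h)\le C,\qquad|\mu_t(h)-\mu_{t-1}(h)|\le C/t,\qquad \mu_t(h)\ge1/(2B)\ \text{ on }\Omega_t. \tag{S14}$$

This gives (a), and (S13) then gives (b). On $\Omega_s$, for $s\le t\le2s$, we have $\rho_t\ge(D_s/D_t)\rho_s\ge1/C$. Hence $|r_t-r_s|\le C(t-s)/s$, and

$$\sup_\theta\|P_t(\theta,\cdot)-P_s(\theta,\cdot)\|_{TV}\le C(t-s)/s. \tag{S15}$$

This gives (c).

*Condition (d), Step 1: accuracy at the current state.* The bound (S13) concerns a fixed function, whereas $\theta_n$ depends on $\mu_n$. We bridge this gap by a change of measure, as in the max-information argument of Dwork et al. (2015).

By (S14), $W_n\le C\log n$ on $\Omega_*$. Lemma S.1 needs only (a), and it gives $\mathbb P(G_N,\theta_n\in\cdot\,|\mathcal A)\le Cn^C\Pi$. By (S13) and Fubini's theorem,

$$\mathbb P(G_N,\ |\rho_n(\theta_n)-1|>n^{-1/4})\le Cn^Ce^{-\sqrt n/C}.$$

The right side is summable, and $\mathbb P(\Omega_*\setminus G_N)$ can be made arbitrarily small. Hence, almost surely on $\Omega_*$, $|\rho_n(\theta_n)-1|\le n^{-1/4}$ for all large $n$.

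*Step 2: linearization.* From the definition of $\mu_t$,

$$\rho_t(\theta)-\rho_{t-1}(\theta)=\frac{\Psi^{f(\cdot|\theta)}_{w_t}(\xi_t)-c(w_t)\{\rho_{t-1}(\theta)-1\}}{D_t}.$$

Put $\zeta_t=\Psi_{w_t}^{f(\cdot|\theta_{t-1})}(\xi_t)$, which is uniformly bounded. By Step 1, almost surely on $\Omega_*$,

$$\log\frac{\rho_t(\theta_{t-1})}{\rho_{t-1}(\theta_{t-1})}=\frac{\zeta_t}{D_t}+O(t^{-5/4}).$$

It remains to prove that $\sum_t\zeta_t/D_t$ converges almost surely.

*Step 3: decoupling on short blocks.* Let $s>N_0$ and $k=\lceil s^{1/6}\rceil$. Condition on the history of both chains up to time $s$, and suppose that $\Omega_s$ holds. Let $(\xi'_t)$ and $(\theta'_t)$ be independent homogeneous chains with kernels $Q_{w_s}$ and $P_s$, started at $\xi_s$ and $\theta_s$.

By (S15) and the Lipschitz property of $Q_w$, each of the next $k$ transitions of $(\xi_t,\theta_t)$ is within $Ck(a_s+1/s)$ of $Q_{w_s}\otimes P_s$ in total variation. The two pairs can thus be coupled to agree up to time $s+k$, except with probability $Ck^2(a_s+1/s)$.

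Put $\zeta'_t=\Psi_{w_s}^{f(\cdot|\theta'_{t-1})}(\xi'_t)$. When the pairs agree, $|\zeta_t-\zeta'_t|\le Cka_s$. Given the path $(\theta'_t)$, each $\zeta_t'$ is a bounded, $\eta_{w_s}$-centered function of $\xi_t'$. By (A2), the conditional expectation of $\zeta'_t\zeta'_{t'}$ decays geometrically in $|t-t'|$. The sum of the $\zeta_t'$ over the block therefore has second moment at most $Ck$. Since $a_s\le Cs^{-1/2}$,

$$\mathbb E\Big|\sum_{t=s+1}^{s+k}\zeta_t\Big|\le C\{\sqrt k+k^3(a_s+1/s)+k\mathbb P(\Omega_s^c)\}\le C\sqrt k. \tag{S16}$$

*Step 4: summation.* Use consecutive blocks with $s_{i+1}=s_i+k_i$ and $k_i=\lceil s_i^{1/6}\rceil$. Replacing $D_t$ by $D_{s_i}$ within block $i$ changes the $t$th term by $O(t^{-11/6})$, which is summable. By (S16),

$$\sum_i\mathbb E\Big[\frac1{D_{s_i}}\Big|\sum_{t=s_i+1}^{s_{i+1}}\zeta_t\Big|\Big]\le C\sum_i\frac{\sqrt{k_i}}{s_i}\le C\sum_tt^{-13/12}<\infty.$$

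Incomplete blocks contribute $O(k_i/s_i)$, which tends to zero. Thus $\sum_t\zeta_t/D_t$ converges almost surely, and (d) follows. ∎

### S.7 Proof of Theorem 3.3

By Lemmas 3.2 and 3.3, Theorems 3.1 and 3.2 apply to AEX. They give (i), (ii) and the necessity in (iii).

Suppose that $\sigma^2(g)<\infty$. Since $\Pi(\bar g\rho_t)=\mu_t(h_g)$,

$$\sqrt n\{\hat g_n-\Pi(g)\}=U_n(g)-V_n,\qquad V_n=n^{-1/2}\sum_{t\le n}\mu_t(h_g).$$

The variable $V_n$ is $\mathcal A$-measurable. By Theorem 3.2(i) and Lemma 3.1,

$$\mathbb Ee^{\mathrm is\{U_n(g)-V_n\}}=\mathbb E\Big[e^{-\mathrm isV_n}\,\mathbb E\big(e^{\mathrm isU_n(g)}\,\big|\,\mathcal A\big)\Big]\to\exp\Big[-\frac{s^2}2\{\sigma^2(g)+2\tau^2(g)\}\Big].\qquad∎$$

## References

Andrieu, C. and Moulines, E. (2006), "On the ergodicity properties of some adaptive MCMC algorithms," *Annals of Applied Probability*, 16, 1462–1505.

Andrieu, C., Moulines, E., and Priouret, P. (2005), "Stability of stochastic approximation under verifiable conditions," *SIAM Journal on Control and Optimization*, 44, 283–312.

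Atchadé, Y. F. (2010), "A cautionary tale on the efficiency of some adaptive Monte Carlo schemes," *Annals of Applied Probability*, 20, 841–868.

Atchadé, Y. F. and Fort, G. (2012), "Limit theorems for some adaptive MCMC algorithms with subgeometric kernels: Part II," *Bernoulli*, 18, 975–1001.

Atchadé, Y. F., Lartillot, N., and Robert, C. P. (2013), "Bayesian computation for statistical models with intractable normalizing constants," *Brazilian Journal of Probability and Statistics*, 27, 416–436.

Brown, A., Rosenthal, J. S., and Zhou, Q. (2026), "Markov chain CLTs: resolving open problems," arXiv:2609.07819.

Crooks, G. E. (1998), "Nonequilibrium measurements of free energy differences for microscopically reversible Markovian systems," *Journal of Statistical Physics*, 90, 1481–1487.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015), "Generalization in adaptive data analysis and holdout reuse," *Advances in Neural Information Processing Systems*, 28.

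Fort, G., Moulines, E., and Priouret, P. (2011), "Convergence of adaptive and interacting Markov chain Monte Carlo algorithms," *Annals of Statistics*, 39, 3262–3289.

Fort, G., Moulines, E., Priouret, P., and Vandekerkhove, P. (2014), "A central limit theorem for adaptive and interacting Markov chains," *Bernoulli*, 20, 457–485.

Hall, P. and Heyde, C. C. (1980), *Martingale Limit Theory and Its Application*, Academic Press.

Hofstadler, J. and Rudolf, D. (2026), "Error bounds for simultaneous Wasserstein contractive adaptive increasingly rare MCMC," arXiv:2606.30018.

Jarzynski, C. (1997), "Nonequilibrium equality for free energy differences," *Physical Review Letters*, 78, 2690–2693.

Kipnis, C. and Varadhan, S. R. S. (1986), "Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions," *Communications in Mathematical Physics*, 104, 1–19.

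Krengel, U. (1985), *Ergodic Theorems*, de Gruyter.

Liang, F., Jin, I. H., Song, Q., and Liu, J. S. (2016), "An adaptive exchange algorithm for sampling from distributions with intractable normalizing constants," *Journal of the American Statistical Association*, 111, 377–393.

Liang, F., Liu, C., and Carroll, R. J. (2007), "Stochastic approximation in Monte Carlo computation," *Journal of the American Statistical Association*, 102, 305–320.

Lyons, T. J. and Zheng, W. (1988), "A crossing estimate for the canonical process on a Dirichlet space and a tightness result," *Astérisque*, 157–158, 249–271.

Murray, I., Ghahramani, Z., and MacKay, D. J. C. (2006), "MCMC for doubly-intractable distributions," *Proceedings of the 22nd Conference on Uncertainty in Artificial Intelligence*.

Roberts, G. O. and Rosenthal, J. S. (1997), "Geometric ergodicity and hybrid Markov chains," *Electronic Communications in Probability*, 2, 13–25.

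Roberts, G. O. and Rosenthal, J. S. (2004), "General state space Markov chains and MCMC algorithms," *Probability Surveys*, 1, 20–71.

Wang, G. (2022), "On the theoretical properties of the exchange algorithm," *Bernoulli*, 28, 1935–1960.
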